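# An Elementary Proof of the Florens–Rolin Representation in Nonparametric Censored Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider durations which are i.i.d. given a distribution $F$ with a Dirichlet prior, and which are right censored by times jointly independent of $F$ and of the durations. Florens and Rolin (2001) proved that a posteriori $F=\sum_j F_jF^j$. Here the $F^j$ are independent Dirichlet processes on the intervals between censoring times, and the weights $F_j$ are independent of these processes and have independent Beta hazards. We give a short proof of this theorem, for any base measure and any joint distribution of the censoring times. The proof represents the prior on a finite partition by independent Gamma variables and passes through them once, from right to left. It uses neither the conjugacy of the Dirichlet process, nor its decomposition properties, nor a Bayes formula for undominated models.

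AMS classification: 62N01, 62F15, 62G05.

Key words: Bayesian nonparametrics, Dirichlet process, Gamma distribution, right censoring.

## 1 Introduction

The Dirichlet process of Ferguson (1973) is conjugate for a completely observed sample, but not for a right censored one. Susarla and Van Ryzin (1976) obtained the posterior moments of the survival function in the censored case. The whole posterior was later described within larger conjugate classes by Ferguson and Phadia (1979), Hjort (1990), Lo (1993) and Walker and Muliere (1997). Florens and Rolin (2001, Theorem 3.3), referred to below as FR, gave a description suited to simulation: the posterior is assembled from finitely many independent Dirichlet processes and Beta variables. Related independence properties appear in Muliere and Walker (1997), for Pólya trees built on the censoring times, and in Hakizamungu and Rolin (2003).

The shortest earlier proof known to us is that of FR. It treats the deaths first and the losses (the censored observations) afterwards, and it has four ingredients:

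(a) a Bayes formula for censored data in an undominated model (FR, Appendix A.1);

(b) Ferguson's conjugacy theorem, which absorbs the deaths;

(c) two decomposition properties of Dirichlet processes, quoted from earlier work (FR, Propositions 3.1 and 3.2);

(d) a factorization of the likelihood of the losses in terms of hazards.

The purpose of this paper is to prove the theorem without any of them. On a finite partition, a death and a loss are observations of the same kind, since each says that a duration lies in a certain set. If the prior is written as a normalized family of Gamma masses, each of them raises by one the shape of the mass of that set. Any two of these sets are nested or disjoint, so they can be treated from the smallest to the largest, adding up the masses on the way. Each addition splits off an independent ratio, and these ratios are exactly the components of the posterior.

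Several ideas used here are borrowed. The Gamma representation, and the verification of a posterior on finite partitions, are in Ferguson (1973). Ratios of Gamma variables are used with censored data by Lo (1993) and Zhou (2004). Garibaldi and Viarengo (2012) take the losses in decreasing order to compute predictive distributions. On a finite sample space, the factorization of a Dirichlet posterior under nested censoring is known (Dickey, Jiang and Kadane (1987); see also Dennis (1991) and Ng, Tang, Tian and Tan (2009)). None of these results is assumed below. Our contribution is the single pass through the Gamma masses, which yields all the assertions of the theorem together.

Section 2 specifies the model. Section 3 states the two rules on Gamma variables and the theorem. Section 4 illustrates the argument on a classical data set. The proofs are in the Appendix.

## 2 Specification of the Model

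Let $T=(T_1,\dots,T_n)$ be the durations and $C=(C_1,\dots,C_n)$ the censoring times. Let $F$ and $G$ be random probability measures on $[0,\infty]$ and $[0,\infty]^n$. Spaces of measures carry the $\sigma$-field generated by evaluation on Borel sets. The assumptions are those of FR, except that infinite censoring times are also allowed.

- H1: Given $(F,G)$, the vectors $T$ and $C$ are independent.
- H2: Given $(F,G)$, the $T_i$ are i.i.d. with distribution $F$.
- H3: Given $(F,G)$, the vector $C$ has distribution $G$.
- H4: $F$ and $G$ are independent.

The censored sample $(Y,A)$ is defined by

$$Y_i=\min(T_i,C_i),\qquad A_i=\mathbb 1_{\{T_i\le C_i\}},\qquad 1\le i\le n. \tag{2.1}$$

Observation $i$ is a *death* if $A_i=1$. Otherwise it is a *loss*, and the censoring time $C_i=Y_i$ is called *active*.

Given $(F,G)$, the pair $(T,C)$ has distribution $F^{\otimes n}\otimes G$. Integrating over the independent $F$ and $G$, we obtain

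$$(F,T)\perp\!\!\!\perp C. \tag{2.2}$$

Nothing else about the censoring mechanism will be used.

## 3 Posterior Distribution under a Dirichlet Prior

The Dirichlet distribution $Di[b_1,\dots,b_r]$ has density proportional to $\prod_k u_k^{b_k-1}$ on the simplex. A coordinate with $b_k=0$ is equal to zero and is omitted from the density. The first coordinate of $Di[b_1,b_2]$ has distribution $Be[b_1,b_2]$. A random measure has distribution $\mathcal Di(\alpha)$ if its values on every finite Borel partition $\mathcal K$ have distribution $Di[\alpha(K):K\in\mathcal K]$. We assume

- H5: $F\sim\mathcal Di(\alpha)$, where $\alpha=n_0F_0$, $0<n_0<\infty$, and $F_0$ is any probability measure on $[0,\infty]$.

To cover intervals of zero prior mass, we put $0/0=0$. Correspondingly, a Dirichlet or Beta distribution whose parameters all vanish is the point mass at zero.

Let $0\le a_1<\dots<a_m<\infty$ be a grid which is a measurable function of $(A,C)$ and contains every active censoring time. The grid of FR's Theorem 3.3, made of all the censoring times, is one such choice. Put

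$$I_0=[0,\infty],\qquad I_j=(a_j,\infty],\qquad B_j=I_{j-1}\setminus I_j\quad(1\le j\le m),\qquad B_{m+1}=I_m .$$

The marginal probabilities, conditional distributions and hazards are

$$F_j=F(B_j),\qquad F^j=\frac{F(\,\cdot\cap B_j)}{F(B_j)},\qquad H_j=\frac{F(B_j)}{F(I_{j-1})}\quad(j\le m),\qquad H_{m+1}=1, \tag{3.1}$$

so that $F=\sum_{j\le m+1}F_jF^j$.

Let $D_j$ be the number of deaths in $B_j$, $L_j$ the number of losses at $a_j$, and $N_j$ the number of $Y_i$ in $I_j$. Since all losses lie on the grid,

$$N_m=D_{m+1},\qquad N_{j-1}=D_j+N_j+L_j\quad(1\le j\le m),\qquad N_0=n. \tag{3.2}$$

Finally, with $\varepsilon_y$ the unit mass at $y$, let

$$\alpha^*=\alpha+\sum_{1\le i\le n}A_i\,\varepsilon_{Y_i}.$$

In the notation of FR, $\alpha^*(\,\cdot\cap B_j)=n_0F_{0j}F_0^j+nF_{un\,j}F^j_{un}$, $\alpha(B_j)=n_0F_{0j}$ and $\alpha(I_j)=n_0S_{0j}$.

We need two classical rules. Write $Ga(b)$ for the Gamma distribution of shape $b$, with density proportional to $x^{b-1}e^{-x}$, and let $Ga(0)$ be the point mass at zero. To *weight* a probability $P$ by a variable $W\ge0$ with $0<E[W]<\infty$ is to replace $dP$ by $W\,dP/E[W]$. Successive weightings amount to one weighting by the product.

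**Lemma 3.1** *Let $X_1,\dots,X_r,Z$ be independent, with $X_k\sim Ga(b_k)$ and $Z$ any random element.*

*(Weighting) If $b_1>0$, weighting by $X_1$ replaces $b_1$ by $b_1+1$. It preserves the independence and the other distributions.*

*(Merging) The sum $X=\sum_kX_k$, the vector $(X_1,\dots,X_r)/X$ and $Z$ are independent. The first two have distributions $Ga(\sum_k b_k)$ and $Di[b_1,\dots,b_r]$.* ■

The second rule is the elementary half of the characterization of Lukacs (1955). Both are checked in Appendix A.1.

**Theorem 3.2** (Florens and Rolin) *Under H1 to H5, conditionally on $(Y,A,C)$:*

*(i) $F^1,\dots,F^{m+1}$ and the vector $(F_1,\dots,F_{m+1})$ are independent;*

*(ii) $F^j\sim\mathcal Di(\alpha^*(\,\cdot\cap B_j))$ for $1\le j\le m+1$;*

*(iii) $F_j=H_j\prod_{\ell<j}(1-H_\ell)$ for $1\le j\le m+1$;*

*(iv) $H_1,\dots,H_m$ are independent;*

*(v) $H_j\sim Be[\alpha(B_j)+D_j,\ \alpha(I_j)+N_j+L_j]$ for $1\le j\le m$.*

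*Moreover $F\perp\!\!\!\perp C\mid Y,A$. Hence (i) to (v) also hold for the distribution of $F$ given $(Y,A)$ alone, with the grid held at its realized value.* ■

For the proof, see Appendix A.2.

The grid has to be held fixed in the last assertion because inactive censoring times are not functions of $(Y,A)$. This is also the sense in which FR prove the result.

The choice of the active times as the grid gives FR's Proposition 3.4. Ingredients (b) and (c) of the earlier proof become special cases. Taking $n=0$ and any fixed grid gives FR's Propositions 3.1 and 3.2. Taking all $C_i=\infty$ and $m=0$ gives Ferguson's theorem on $[0,\infty]$. The last assertion of the theorem is FR's Lemma 2.1 for a Dirichlet prior. That lemma holds for other priors too, but this generality is not needed here.

## 4 Example: the Kaplan–Meier Data

The data of Kaplan and Meier (1958) have deaths at 0.8, 3.1, 5.4, 9.2 and losses at 1.0, 2.7, 7.0, 12.1. We take the four losses as the grid and, like FR, $n_0=1$ and $F_0((t,\infty])=e^{-0.1t}$.

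Table 1 follows the Gamma shapes through the proof. In each row, the loss adds one to the shape of the tail $I_j$. The tail is then merged with $B_j$, whose shape is $\alpha(B_j)+D_j$, and the result starts the next row.

| $j$ | $a_j$ | $I_j$ before the loss | $I_j$ after the loss | $B_j$ | $I_{j-1}$ |
|---|---|---|---|---|---|
| 4 | 12.1 | 0.2982 | 1.2982 | 1.1984 | 2.4966 |
| 3 | 7.0 | 2.4966 | 3.4966 | 2.2668 | 5.7634 |
| 2 | 2.7 | 5.7634 | 6.7634 | 0.1415 | 6.9048 |
| 1 | 1.0 | 6.9048 | 7.9048 | 1.0952 | 9.0000 |

Table 1: Shapes of the Gamma masses (rounded)

The two shapes being merged are the parameters of the hazard, for instance $H_3\sim Be[2.2668,\,3.4966]$. The products $\prod_{\ell\le j}E[1-H_\ell\mid Y,A]$ are the posterior mean survival probabilities at $a_1,\dots,a_4$. They equal 0.8783, 0.8603, 0.5219 and 0.2714, in agreement with Table 2 of FR.

## Appendix

### A.1 Proof of Lemma 3.1

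Weighting a product measure by a function of one coordinate changes only the corresponding factor. The first rule thus follows from $x\cdot x^{b_1-1}e^{-x}=x^{b_1}e^{-x}$.

For the second rule, omit the variables of shape zero. If none remains, the claim holds by our conventions. Otherwise substitute $x_k=xu_k$, with $u$ in the simplex. The Jacobian is $x^{r-1}$, and

$$\prod_k x_k^{b_k-1}e^{-x_k}\,dx_k=\Big(x^{\sum_kb_k-1}e^{-x}\,dx\Big)\Big(\prod_k u_k^{b_k-1}\,du_1\cdots du_{r-1}\Big).$$

The sum and the ratios are functions of $X_1,\dots,X_r$, so they are jointly independent of $Z$. ■

### A.2 Proof of Theorem 3.2

Assertion (iii) follows from $F_j=H_jF(I_{j-1})$ and $F(I_j)=(1-H_j)F(I_{j-1})$. For the other four, it is then enough to show that

$$\theta=(F^1,\dots,F^{m+1},H_1,\dots,H_m)$$

has as conditional distribution the product $Q_Y$ of the distributions in (ii) and (v). By (2.2) and Fubini's theorem, we may take $C$ to be a constant vector $c$. Fix also a possible value $e$ of $A$. This fixes the grid.

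*Step 1: reduction to a finite partition.* We must check that

$$P(\theta\in U,\ Y\in V,\ A=e)=E\big[Q_Y(U)\,\mathbb 1_{\{Y\in V,\ A=e\}}\big].$$

Both sides are finite measures in $U$ and in $V$. By the uniqueness theorem for measures, we may suppose that $V=V_1\times\dots\times V_n$, and that $U$ involves the $F^j$ only through their values on finitely many Borel sets. Let $\mathcal K$ be the finite partition generated by these sets, the $V_i$, the $B_j$ and the $[0,c_i]$. Then $\{Y\in V,\ A=e\}$ is a finite disjoint union of events

$$\Lambda=\{T_1\in R_1,\dots,T_n\in R_n\},$$

where $R_i$ is a cell of $\mathcal K$ inside $[0,c_i]$ if $e_i=1$, and $R_i=(c_i,\infty]$ if $e_i=0$.

On $\Lambda$, the number $d_K$ of deaths in each cell $K$ is constant. So are the $D_j$, $L_j$, $N_j$, and therefore $Q_Y(U)$. It thus suffices to prove that, given such an event $\Lambda$ of positive probability, the following $2m+1$ quantities are independent with the stated distributions:

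$$\begin{aligned}
(F^j(K))_{K\subset B_j}&\sim Di[\alpha(K)+d_K:K\subset B_j], && 1\le j\le m+1,\\
H_j&\sim Be[\alpha(B_j)+D_j,\ \alpha(I_j)+N_j+L_j], && 1\le j\le m.
\end{aligned} \tag{A.1}$$

*Step 2: Gamma masses.* By the elementary Bayes rule, conditioning on $\Lambda$ weights the prior by $P(\Lambda\mid F)=\prod_iF(R_i)$. Take independent $\gamma(K)\sim Ga(\alpha(K))$, $K\in\mathcal K$, and extend $\gamma$ additively to unions of cells. By the merging rule, the prior on $\mathcal K$ is the distribution of $\gamma/\gamma(I_0)$. We therefore seek the joint distribution of the ratios

$$F^j(K)=\frac{\gamma(K)}{\gamma(B_j)}\quad(K\subset B_j),\qquad H_j=\frac{\gamma(B_j)}{\gamma(B_j)+\gamma(I_j)}$$

after weighting by

$$\prod_{K\in\mathcal K}\gamma(K)^{d_K}\ \cdot\ \gamma(I_m)^{L_m}\cdots\gamma(I_1)^{L_1}\ \cdot\ \gamma(I_0)^{-n}. \tag{A.2}$$

We apply these factors in the order written. Since $P(\Lambda)>0$, every $\alpha(R_i)$ is positive, so the weighting rule is only applied to variables of positive shape.

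*Step 3: the pass from right to left.* After weighting by the product over $K$, the $\gamma(K)$ are independent with shapes $\alpha(K)+d_K$. Merge the cells of each $B_j$, and set aside the vectors $(F^j(K))_{K\subset B_j}$ which this produces. Since $B_{m+1}=I_m$ and $D_{m+1}=N_m$, the following statement now holds for $j=m$.

> $(\mathrm P_j)$ The quantities set aside and the masses $\gamma(B_1),\dots,\gamma(B_j),\gamma(I_j)$ are mutually independent. The former have the distributions in (A.1). The latter are Gamma, with shapes $\alpha(B_\ell)+D_\ell$ for $\ell\le j$, and $\alpha(I_j)+N_j$.

Suppose that $(\mathrm P_j)$ holds with $j\ge1$. Weighting by $\gamma(I_j)^{L_j}$ raises the shape of $\gamma(I_j)$ to $\alpha(I_j)+N_j+L_j$. Now merge $\gamma(B_j)$ with $\gamma(I_j)$. The ratio $H_j$ has the distribution in (A.1), and we set it aside. By (3.2), the sum $\gamma(I_{j-1})$ has shape $\alpha(I_{j-1})+N_{j-1}$. Both operations preserve independence, by Lemma 3.1, so $(\mathrm P_{j-1})$ holds.

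At $(\mathrm P_0)$, all the quantities in (A.1) have been set aside, and they are independent of $\gamma(I_0)\sim Ga(n_0+n)$. The last factor of (A.2) is an integrable function of $\gamma(I_0)$ alone, so it leaves their joint distribution unchanged. This proves (A.1), and hence (i) to (v).

Finally, take the active censoring times as the grid. This grid and all the parameters in (ii) and (v) are functions of $(Y,A)$. The conditional distribution of $F=\sum_jF_jF^j$ given $(Y,A,C)$ is then a function of $(Y,A)$, that is, $F\perp\!\!\!\perp C\mid Y,A$. ■

## References

[1] Dennis S.Y. (1991), On the hyper-Dirichlet type 1 and hyper-Liouville distributions, *Communications in Statistics, Theory and Methods* 20, 4069-4081.

[2] Dickey J.M., J.M. Jiang, J.B. Kadane (1987), Bayesian methods for censored categorical data, *Journal of the American Statistical Association* 82, 773-781.

[3] Ferguson T.S. (1973), A Bayesian analysis of some nonparametric problems, *Annals of Statistics* 1, 209-230.

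[4] Ferguson T.S., E.G. Phadia (1979), Bayesian nonparametric estimation based on censored data, *Annals of Statistics* 7, 163-186.

[5] Florens J.P., J.M. Rolin (2001), Simulation of posterior distributions in nonparametric censored analysis, manuscript, July 2001.

[6] Garibaldi U., P. Viarengo (2012), An exact predictive recursion for Bayesian nonparametric analysis of incomplete data, *Electronic Journal of Statistics* 6, 2563-2573.

[7] Hakizamungu J., J.M. Rolin (2003), Bayesian nonparametric duration model with censorship, *Statistica* 63 (2).

[8] Hjort N.L. (1990), Nonparametric Bayes estimators based on beta processes in models for life history data, *Annals of Statistics* 18, 1259-1294.

[9] Kaplan E.L., P. Meier (1958), Nonparametric estimation from incomplete observations, *Journal of the American Statistical Association* 53, 457-481.

[10] Lo A.Y. (1993), A Bayesian bootstrap for censored data, *Annals of Statistics* 21, 100-123.

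[11] Lukacs E. (1955), A characterization of the gamma distribution, *Annals of Mathematical Statistics* 26, 319-324.

[12] Muliere P., S. Walker (1997), A Bayesian non-parametric approach to survival analysis using Polya trees, *Scandinavian Journal of Statistics* 24, 331-340.

[13] Ng K.W., M.L. Tang, G.L. Tian, M. Tan (2009), The nested Dirichlet distribution and incomplete categorical data analysis, *Statistica Sinica* 19, 251-271.

[14] Susarla V., J. Van Ryzin (1976), Nonparametric Bayesian estimation of survival curves from incomplete observations, *Journal of the American Statistical Association* 71, 897-902.

[15] Walker S., P. Muliere (1997), Beta-Stacy processes and a generalization of the Pólya-urn scheme, *Annals of Statistics* 25, 1762-1780.

[16] Zhou M. (2004), Nonparametric Bayes estimator of survival functions for doubly/interval censored data, *Statistica Sinica* 14, 533-546.
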